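# Tolerance of Action Candidate Based Clipped Double Q-learning to Unequal Update Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Action candidate based clipped Double Q-learning keeps two Q-tables and tosses a coin to decide which one to update. Its convergence proof uses a fair coin. We ask how fair the coin must be, and whether the number $K$ of candidates matters. With one candidate, the algorithm converges under every update schedule. With two or more, every biased coin admits a finite deterministic MDP on which the tables, started at zero, oscillate forever with high probability. We determine the order of the tolerated bias: it is $(1-\gamma)^{3/2}$, where $\gamma$ is the discount factor. The same threshold holds for clipped Double Q-learning with random updating and for ordinary Double Q-learning. Under arbitrary schedules, the critical discount factor for $K\ge2$ is $1/2$. Finally, adding a floor to the target restores convergence for all $K$, all $\gamma$ and all schedules.

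## 1 Introduction

Tabular Q-learning converges however unevenly its entries are updated (Tsitsiklis 1994), but it overestimates action values along the way. Double Q-learning (van Hasselt 2010), clipped Double Q-learning (Fujimoto et al. 2018) and Maxmin Q-learning (Lan et al. 2020) counter this with several tables. Jiang, Xie and Yang (2021; 2022) introduced action candidate based clipped Double Q-learning (AC-CDQ), in which one table nominates $K$ actions and the other chooses among them.

They show that $K$ controls the estimation bias, and they state a convergence theorem under random updating for every $K$. Its hypotheses ask only that both tables be updated infinitely often. Its proof, following van Hasselt's, updates each with probability $1/2$. The quantitative analyses of Double Q-learning by Xiong et al. (2020) and Weng et al. (2020) also use a fair coin. We know of no result on whether fairness is needed.

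Related failures are known in other settings. Ren et al. (2021) find spurious fixed points of Double Q-learning under persistent approximation error. Williams and Baird (1993) make asynchronous policy iteration cycle with an adversarial update order. Unequal effective learning rates can also break Monte Carlo Exploring Starts (Oliviers and Vinnicombe 2026) and differential TD learning (Antrobius and Zhang 2026).

We show that AC-CDQ converges on all finite MDPs if and only if $K=1$ or the coin is fair. The failure needs no approximation error, no reward noise and no adversary. For $K\ge2$ we prove upper and lower bounds of the same order on the tolerated bias. We then treat arbitrary schedules and give a repair that keeps $K$ as a bias parameter.

## 2 Background

Consider a finite MDP with discount factor $\gamma<1$, rewards of finite variance, and optimal values $Q^*$ and $V^*$. Write $H=1/(1-\gamma)$.

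**Action candidates.** Let $A$ and $B$ be the rows of the tables $Q^A$ and $Q^B$ at one state. Let $\mathcal M_K$ index the $K$ largest entries of $B$, or all of them if there are fewer than $K$. Let $a_K^*$ maximize $A$ over $\mathcal M_K$. AC-CDQ uses

$$f(A,B)=\min\{B_{a_K^*},\ \max_a A_a\}.$$

At a state with at most $K$ actions, this is the clipped Double Q-learning rule

$$f(A,B)=\min\{A_{a^*},B_{a^*}\},\qquad a^*\in\arg\max A.\tag{1}$$

Double Q-learning uses $f(A,B)=B_{a^*}$. Ties are broken by any rule fixed before the transition is drawn.

We call $f_t(s)=f(Q_t^A(s,\cdot),Q_t^B(s,\cdot))$ and $g_t(s)=f(Q_t^B(s,\cdot),Q_t^A(s,\cdot))$ the two *outputs* of state $s$. At step $t$, a pair $(s_t,a_t)$ yields a reward $r_t$ and a successor $s'_t$. Then, with step size $\alpha_t\in[0,1]$, one of two updates is made:

- $Q^A(s_t,a_t)$ moves toward $r_t+\gamma f_t(s'_t)$, or
- $Q^B(s_t,a_t)$ moves toward $r_t+\gamma g_t(s'_t)$.

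**Random updating.** The triple $(s_t,a_t,\alpha_t)$ may depend on the past. The step sizes of each pair have infinite sum and finite sum of squares. An independent coin then selects $Q^A$ with probability $p\in(0,1)$ and $Q^B$ with probability $q=1-p$. Its *bias* is

$$\eta=\max\{p/q,\ q/p\}-1.$$

**Arbitrary schedules.** Here the table, too, is chosen from the past. The two step size conditions are imposed on each entry of each table.

## 3 Convergence under Random Updating

### Revisiting the Fair Coin

All the rules above share the following property.

**Property 1.** *There is a maximizer $a^*$ of $A$ such that*

$$\min\{A_{a^*},B_{a^*}\}\le f(A,B)\le\max_aB_a.$$

*If $f(A,B)<f(B,A)$, then $B_{a^*}\le f(A,B)<f(B,A)\le A_{a^*}$.*

So the two outputs differ by at most $\|A-B\|_\infty$. With a fair coin, this makes $Q^A-Q^B$ contract on its own, and the analysis reduces to that of Q-learning.

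With a biased coin, any movement of the tables creates disagreement, and disagreement creates error. Bounding each effect in the maximum norm costs a factor $H$, which suggests a tolerance of $H^{-2}$. The true tolerance is larger.

### The Tolerated Bias

**Theorem 1.** *Under random updating with $\eta\le\frac13(1-\gamma)^{3/2}$, both tables of AC-CDQ converge to $Q^*$ almost surely, for every $K$. The same holds for Double Q-learning.*

**Theorem 2.** *For every $R\ge2$ there is a constant $C_R$ with the following property. Suppose that*

$$C_R(1-\gamma)^{3/2}\le\eta\le R-1.$$

*Then there exist*

- *a deterministic MDP with discount factor $\gamma$, $O_R(H)$ states, at most two actions per state and rewards in $[-2,2]$,*
- *a distribution $d$ of full support on its state-action pairs, and*
- *a constant $c_0$,*

*such that the following holds for every $K\ge2$. Run AC-CDQ from zero tables, with pairs drawn independently from $d$ and any deterministic step sizes satisfying $\sum_t\alpha_t=\infty$. With probability at least $1-c_0\sum_t\alpha_t^2$, some entry satisfies*

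$$\limsup_t Q_t-\liminf_t Q_t\ge 1/3.$$

*The same holds for Double Q-learning, with at most three actions per state and random transitions.*

For $\alpha_t=1/(t+t_0)$, the failure probability tends to one as $t_0$ grows. Every $p\ne1/2$ is covered once $\gamma$ is close enough to one. Thus the convergence theorem of Jiang et al. holds for a fair coin, but for $K\ge2$ it extends to no other coin.

The counterexample is a feedback loop with three parts.

1. While a value rises, the table that is updated more often leads. A line of about $H$ states accumulates this lead into a disagreement of order up to $\eta\sqrt H$.
2. A ladder of states turns a disagreement of order $1/H$ into an error of order one.
3. After a delay, that error pulls the original value down. Its recovery starts the next round.

The loop closes when $\eta\sqrt H\gtrsim1/H$. The proofs are in Appendices A and B.

## 4 Action Candidates under Arbitrary Schedules

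For $K\ge2$, the output can fall below $\max_a\min\{A_a,B_a\}$, a value that both tables certify. Define the *floored* rule

$$\bar f(A,B)=\max\Big\{f(A,B),\ \max_a\min\{A_a,B_a\}\Big\}.$$

It equals $f$ at $K=1$, and it equals the two-table Maxmin rule when all actions are candidates. It inherits the monotonicity in $K$ proved by Jiang et al. Bertsekas and Yu (2012) use a similar safeguard for asynchronous policy iteration.

**Theorem 3.**

*(a) Under every schedule, AC-CDQ converges to $Q^*$ almost surely if $K=1$ or $\gamma<1/2$. The floored algorithm does so for all $K$ and $\gamma$.*

*(b) If $K\ge2$ and $\gamma>1/2$, there are a six-state deterministic MDP, initial tables and a schedule for which AC-CDQ does not converge.*

Part (a) is a standard pseudo-contraction argument, and part (b) is in the spirit of the Williams–Baird example. Both are proved in Appendix C.

## 5 Conclusion

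The number of candidates changes the estimation bias gradually, but it changes the convergence guarantee at once. One candidate tolerates every schedule. Two or more tolerate a coin bias of order $(1-\gamma)^{3/2}$ and no more.

Theorem 2 is a worst-case result: its constants are large and its sampling distribution is far from uniform. We have not shown failure under uniform or $\epsilon$-greedy sampling, and we report no experiments.

# Supplementary Material

## A. Proof of Convergence for a Nearly Fair Coin

**Proof of Property 1.** The upper bound is immediate, as is the lower bound for Double Q-learning. For AC-CDQ, if some maximizer of $A$ is a candidate, take $a^*=a_K^*$. Otherwise $B_{a_K^*}\ge B_{a^*}$ for every maximizer $a^*$. Either case gives the lower bound.

If $f(A,B)<f(B,A)$, then $f(A,B)<f(B,A)\le A_{a^*}$. So the minimum in the lower bound must be $B_{a^*}$. ∎

We use one elementary fact repeatedly:

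$(\ast)$ If $x_{t+1}\le(1-\beta_t)x_t+\beta_ty_t$ with $\beta_t\in[0,1]$ and $\sum\beta_t=\infty$, then $\limsup x_t\le\limsup y_t$.

Fix a pair $(s,a)$, and put $\alpha_t(s,a)=\alpha_t\mathbf 1\{(s_t,a_t)=(s,a)\}$. Under random updating, let $(\beta_t^A,\beta_t^B)=(p,q)\,\alpha_t(s,a)$. Under a schedule, let $\beta^A_t,\beta^B_t$ be the step sizes actually applied to the two entries. Define

$$(\bar x_t,\bar y_t)=\gamma\sum_{s'}P(s'|s,a)\,\big(V^*(s')-f_t(s'),\ V^*(s')-g_t(s')\big).$$

**Lemma 1.** *For each rule above, including the floored one, the following hold almost surely. The tables are bounded. There are $x_t=(Q^*-Q_t^A)(s,a)+o(1)$ and $y_t=(Q^*-Q_t^B)(s,a)+o(1)$ with*

$$x_{t+1}=x_t+\beta^A_t(\bar x_t-x_t+o(1)),\qquad y_{t+1}=y_t+\beta^B_t(\bar y_t-y_t+o(1)).$$

*Let $E$ be the limit superior of the largest entry of $Q^*-Q_t^A$ and $Q^*-Q_t^B$. Then, up to $o(1)$, all these entries lie in $[0,E]$, and $V^*-f_t$ and $V^*-g_t$ lie in $[0,2E]$.*

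*Proof.* For each entry, let $N_t$ start at zero and move toward the centered reward with the step sizes actually applied. The martingale of step sizes times centered rewards converges. By summation by parts, $N_t$ is bounded.

The difference $Q_t-N_t$ moves toward the mean reward plus $\gamma$ times some table entry. Let $r_{\max}$ bound the absolute mean rewards. By induction, the maximum norm of $Q_t-N_t$ over both tables never exceeds the larger of its initial value and $H(r_{\max}+\sup_t\|N_t\|)$. So the tables are bounded.

Split each increment of an entry into its conditional mean and a martingale difference. The conditional variances are at most a constant times $\alpha_t(s,a)^2(1+\|Q_t\|^2)$, so the martingale series converges. Adding its tail to the entry gives the two recursions.

Let $E'$ be the limit superior of the largest entry of $Q_t-Q^*$ in either table. Outputs are at most $V^*+E'+o(1)$. By $(\ast)$, $E'\le\gamma E'$, so $E'\le0$.

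Finally, up to $o(1)$, a maximizer $a^*$ of $A$ satisfies $Q^*_{a^*}\ge A_{a^*}\ge V^*-E$. Hence $B_{a^*}\ge V^*-2E$, and Property 1 gives the last claim. ∎

**Proof of Theorem 1.** We use a curved potential, which plays the role of the total variance argument of Azar et al. (2013). Work on a sample path where Lemma 1 holds, and suppose that $E>0$. Put $\lambda=1/(3H)$ and

$$\phi(y)=\lambda\Big(y-\frac{y^2}{4E}\Big),\qquad \Phi(x,y)=x-y-\phi(y).$$

The function $\phi$ is nonnegative and increasing on $[0,2E]$. The function $\Phi$ is convex, with $\Phi(0,0)=0$. Let $M$ be the positive part of

$$\limsup_t\ \max_{s,a}\ \max\{\Phi(x_t,y_t),\Phi(y_t,x_t)\}.$$

*Outputs.* At any state, let $X=V^*-f_t$ and $Y=V^*-g_t$. If $X\le Y$, then $\Phi(X,Y)\le o(1)$. If $X>Y$, Property 1 gives an action whose errors $x,y$ in the two tables satisfy $X-Y\le y-x$ and $Y\ge x$. Then $\Phi(X,Y)\le\Phi(y,x)+o(1)$.

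In both cases $\Phi(X,Y)\le M+o(1)$. Convexity now gives

$$\Phi(\bar x_t,\bar y_t)\le\gamma M+o(1).$$

*Updates.* Write $\Phi_t=\Phi(x_t,y_t)$, $w=\bar y_t-y_t$ and $k=\partial_y\Phi(x_t,y_t)$. Then $|k|\le1+\lambda+o(1)\le4/3+o(1)$. Since $\Phi$ is quadratic,

$$\Phi(\bar x_t,\bar y_t)-\Phi_t=(\bar x_t-x_t)+kw+\frac{\lambda w^2}{4E}.$$

Lemma 1 and $\alpha_t(s,a)\to0$ therefore give

$$\Phi_{t+1}-\Phi_t=\beta_t^A\Big[\Phi(\bar x_t,\bar y_t)-\Phi_t-\frac{\lambda w^2}{4E}+\Big(\frac qp-1\Big)kw+o(1)\Big].$$

The two terms in $w$ sum to at most $\eta^2k^2E/\lambda$. The same computation applies with the tables exchanged. By $(\ast)$,

$$M\le\gamma M+\frac{16\eta^2E}{9\lambda},\qquad\text{so}\qquad M\le\frac{16}{3}\eta^2H^2E\le\frac{16E}{27H}.$$

*Conclusion.* On $[0,E]$ we have $\phi\le E/(4H)$. Hence

$$D:=\limsup_t\|Q_t^A-Q_t^B\|_\infty\le\Big(\frac{16}{27}+\frac14\Big)\frac EH<\frac EH.$$

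By Property 1, both outputs are at least $V^*-E-D-o(1)$. So $(\ast)$ gives $E\le\gamma(E+D)$, and therefore $E\le HD<E$. This contradiction shows that $E=0$. ∎

## B. Proof of Non-convergence for a Biased Coin

By symmetry assume $p>q$, and put $\rho=p/q=1+\eta\le R$.

### B.1 The MDP

First fix constants that depend only on $R$:

$$\theta=\tfrac18,\quad \ell=10^{-3}R^{-2},\quad \varepsilon=\ell^2,\quad T_0=2+\log(1/\ell),\quad m=\Big\lceil\frac{8R^2T_0^2}{\varepsilon\ell^2}\Big\rceil.$$

Let $n$ be the least integer with $\kappa:=\gamma^{2n+2}\le\varepsilon$, and set

$$J=\lfloor\varepsilon H\rfloor,\qquad \Delta=\frac1J,\qquad T=\frac{\Delta}{\theta\kappa\eta},\qquad \tau=\frac Tn.$$

A large $C_R$ forces $H$ to be large. Then $n\asymp_RH$, $\eta T=O_R(1/H)$ and $\tau^2\le T^2/n=O_R(\eta^{-2}H^{-3})$. So we can choose $C_R$ such that

$$\gamma^{m+1}\ge1-\varepsilon,\qquad \eta T+R\tau\le\ell/2,\qquad 8R^2T^2/n\le\varepsilon\ell^2.\tag{2}$$

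The last parameter $\zeta>0$ is chosen sufficiently small after all the others. In this appendix, $O(\cdot)$ and $o(\cdot)$ without a subscript refer to $\zeta\to0$ and are uniform in time. Put $\omega_j=\zeta^{1/(j+1)}$, so that $\omega_{j-1}=o(\omega_j)$.

Each row below is an action. The sampling distribution is $d\propto1/\sigma$. An action with $\sigma=\zeta$ is called *fast*.

| State and action | Successor | Reward | $\sigma$ |
|---|---|---|---|
| $Z_0$ | $U_m$ | $0$ | $1/\rho$ |
| $Z_j$, $1\le j\le2n$ | $Z_{j-1}$ | $0$ | $\tau/\rho$ for odd $j$, $\zeta$ for even $j$ |
| $W_0$ | $Z_0$ | $0$ | $\zeta$ |
| $W_j$, main, $1\le j\le 2n$ | $W_{j-1}$ | $0$ | $\tau$ for odd $j$, $\zeta$ for even $j$ |
| $W_j$, reference, $1\le j\le 2n$ | $Z_j$ | $-\omega_j$ | $\zeta$ |
| $L_j$, exit, $0\le j\le J$ | $W_{2n}$ | $-j\Delta$ | $\zeta$ |
| $L_j$, continue, $1\le j\le J$ | $L_{j-1}$ | $0$ | $\zeta$ |
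| $U_j$, $1\le j\le m$ | $U_{j-1}$, with $U_0=L_J$ | $0$ | $T_0/m$ |

Here $V^*=0$, and rule (1) applies at every state. Initialize all entries at a state $s$ to $\psi(s)$, where $\psi(Z_j)=-\gamma^j$, $\psi(W_j)=-\gamma^{j+1}$, and $\psi=0$ elsewhere.

Adding $\gamma\psi(s')-\psi(s)$ to the rewards turns this into a run from zero tables, with every entry shifted by $-\psi(s)$ (Wiewiora 2003). The new rewards lie in $[-2,2]$. So it suffices to study the unshifted run.

By induction, entries at $Z_j$ stay at least $-2\gamma^j$, entries at $W_j$ stay at least $-2\gamma^{j+1}-\omega_j$, and all entries and targets stay in $[-2,0]$.

If exactly $N\ge K$ actions per state are wanted, add self-loops with reward and initial value $-3$. They never affect an output.

### B.2 Entries as Filters

From now on, $i$ numbers the steps and $t$ is continuous time. Step $i$ lasts $\alpha_ip/\sum_{s,a}\sigma(s,a)^{-1}$ time units, and the tables are piecewise constant. An entry has *time constant* $\sigma(s,a)$ in $Q^A$ and $\rho\,\sigma(s,a)$ in $Q^B$.

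**Lemma 2.** *There is $c_0$ such that, with probability at least $1-c_0\sum\alpha_i^2$, the following holds for every entry $Q$. If $Q$ has time constant $\sigma$ and mean target $y(t)$, then $Q$ stays within $6\zeta$ of the solution of $\sigma\dot{\bar Q}=y-\bar Q$ with $\bar Q(0)=Q(0)$.*

*Proof.* Write

$$Q(t)=Q(0)+\sigma^{-1}\int_0^t(y-Q)+N(t).$$

At the ends of steps, $N$ is a martingale of total variance at most $4\sum\alpha_i^2$. Within step $i$ it changes by at most $2\alpha_i$.

Let $c_0$ be $4/\zeta^2$ times the number of entries. We may assume $c_0\sum\alpha_i^2<1$, so every $\alpha_i\le\zeta$. By Doob's inequality, with the stated probability, $\sup|N|\le3\zeta$ for all entries. Finally,

$$Q(t)-\bar Q(t)=N(t)-\sigma^{-1}\int_0^te^{-(t-t')/\sigma}N(t')\,dt'.\qquad∎$$

The rest of the proof is deterministic and takes place on this event. Define

$$F_\sigma y(t)=\sigma^{-1}\int_0^\infty e^{-t'/\sigma}y(t-t')\,dt'.$$

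We need two facts about these filters.

**(F1)** For bounded Lipschitz $y$, we have $F_ay-F_by=(b-a)F_aF_b\dot y$. This follows from $y-F_ay=aF_a\dot y$, which also gives $F_\zeta y=y+O(\zeta)$.

**(F2)** Take the pointwise maximum, or minimum, of finitely many filters with time constants in $[a,b]$, and iterate it $k$ times. The result at $t$ is $\mathbb E\,y(t-\Sigma)$, where $\Sigma$ is a sum of $k$ exponential variables with adaptively chosen means in $[a,b]$. So $\Sigma$ is a number in $[ka,kb]$ plus a martingale of variance at most $kb^2$.

### B.3 From Slope to Disagreement

Let $x(t)$ be the common target of the two entries at $Z_0$. Define

$$\dot u^A=\rho(x-u^A),\qquad \dot u^B=x-u^B,\qquad u=\min\{u^A,u^B\},$$

with $u^A=u^B=-1$ for $t\le0$. Starting from $z_0=l_0=h_0=u$, define

$$z_k=\min\{F_\tau z_{k-1},F_{\tau/\rho}z_{k-1}\},\qquad l_k=\min\{F_\tau h_{k-1},F_{\rho\tau}l_{k-1}\},\qquad h_k=\max\{z_k,l_k\}.$$

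All these functions are $2R$-Lipschitz, take values in $[-2,0]$, and equal $-1$ for $t\le0$.

**Lemma 3.** *Up to $O(\omega_j)$, the outputs $(f,g)$ of $W_j$ are $\gamma^{j+1}(l_k,h_k)$ if $j=2k-1$, and $\gamma^{j+1}(h_k,l_k)$ if $j=2k$.*

*Proof.* A one-action state outputs the minimum of its two entries. By Lemma 2, both outputs of $Z_j$ are $\gamma^jz_{\lceil j/2\rceil}+O(\zeta)$. This also gives the claim for $W_0$.

Assume the claim for $j-1$. Up to $o(\omega_j)$, the main entries of $W_j$ are

- $\gamma^{j+1}(F_\tau h_{k-1},F_{\rho\tau}l_{k-1})$ for odd $j$, and
- $\gamma^{j+1}(l_k,h_k)$ for even $j$.

Their minimum is $\gamma^{j+1}l_k$ in both cases.

For $t\le\omega_j$, all four entries and both claimed outputs are $-\gamma^{j+1}+O(\omega_j)$, so the claim holds.

For $t>\omega_j$, both reference entries are $\gamma^{j+1}z_k-\omega_j+o(\omega_j)$. Since $F_\tau h_{k-1}\ge z_k$ and $h_k\ge z_k$, the main action is chosen by table $A$ for odd $j$ and by table $B$ for even $j$. That table's output is $\gamma^{j+1}l_k+o(\omega_j)$.

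The other table outputs $\gamma^{j+1}\max\{z_k,l_k\}+O(\omega_j)$ whichever action it chooses. Indeed, if it chooses the main action, each main entry is at least the reference entry in its table. If it chooses the reference action, the smaller main entry is at most a reference entry. ∎

Call an interval *quiet* if $\dot u\le\theta(1-\ell)$ almost everywhere on it, and *loud* if $\dot u\ge\theta(1+\ell)$ almost everywhere on it. Put $D=\kappa(h_n-l_n)\ge0$.

**Lemma 4.** *If $[t-T-\ell,t-T+\ell]$ is quiet, then $D(t)\le(1-\ell/2)\Delta$. If it is loud, then $D(t)\ge(1+\ell/2)\Delta$.*

*Proof.* Let $\chi$ be the indicator of the complement of this interval, and let

$$\mathcal Ey=\max\{F_{\tau/\rho}y,F_\tau y,F_{\rho\tau}y\}.$$

By (F2), (2) and Chebyshev's inequality, $\mathcal E^{n+1}\chi(t)\le\varepsilon$. Almost everywhere, $\dot z_k$ equals $F_\tau\dot z_{k-1}$ or $F_{\tau/\rho}\dot z_{k-1}$. Put $\delta_k=z_k-l_k$, so that $h_k-l_k=\delta_k^+$.

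*Quiet case.* Let $s=\theta(1-\ell)$. By induction, $\dot z_k\le s+2R\,\mathcal E^k\chi$. Using $z_k\le F_\tau z_{k-1}\le F_\tau h_{k-1}$ and (F1),

$$\delta_k^+\le F_{\rho\tau}\delta_{k-1}^++\big((F_\tau-F_{\rho\tau})z_{k-1}\big)^+\le F_{\rho\tau}\delta_{k-1}^++\eta\tau\,(s+2R\,\mathcal E^{k+1}\chi).$$

Unrolling gives $\delta_n^+(t)\le\eta T(s+2R\varepsilon)$.

*Loud case.* Let $s=\theta(1+\ell)$. Now $\dot z_k\ge s-3R\,\mathcal E^k\chi$. Using $l_k\le F_{\rho\tau}l_{k-1}$, (F1) and $\eta\le\rho-1/\rho\le2\eta$,

$$\delta_k\ge F_{\rho\tau}\delta_{k-1}+\min_{a\in\{\tau,\tau/\rho\}}(F_a-F_{\rho\tau})z_{k-1}\ge F_{\rho\tau}\delta_{k-1}+\eta\tau\,(s-6R\,\mathcal E^{k+1}\chi).$$

So $\delta_n(t)\ge\eta T(s-6R\varepsilon)$.

Both claims follow from $\kappa\eta T=\Delta/\theta$ and $48R\varepsilon\le\ell/2$. ∎

### B.4 From Disagreement to Error

By Lemma 3, the targets of the exit action at $L_j$ are

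$$(\kappa l_n+D-j\Delta,\ \ \kappa l_n-j\Delta)+o(1).$$

They are at least $-1-3\varepsilon$. By induction, so are all entries at the states $L_j$ and $U_j$, and so are $x$ and $u$.

**Lemma 5.** *Let $t\ge\sqrt\zeta$. If $D(t)\le(1-\ell/2)\Delta$, both outputs of $L_J$ at time $t$ are at least $-3\varepsilon$. If $D(t)\ge(1+\ell/2)\Delta$, both are at most $-1+\varepsilon$.*

*Proof.* Put $b=\kappa l_n(t)\in[-2\varepsilon,0]$. On $[t-\sqrt\zeta,t]$ the exit targets are constant up to $o(1)$. Split this interval into $J+4$ equal parts. A fast entry forgets its past within one part, up to $o(1)$. So the states $L_0,L_1,\dots$ settle in turn, and we suppress $o(1)$ terms. State $L_0$ outputs $(b,b)$.

In the first case, suppose $L_{j-1}$ outputs $\gamma^{j-1}(b,b)$. The continue entries of $L_j$ equal $\gamma^jb\ge b$, while its exit entries are at most $b-\ell\Delta/2$. Both tables continue. By induction, $L_J$ outputs $\gamma^J(b,b)$.

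In the second case, suppose the output $f$ of $L_{j-1}$ is $b-(j-1)\Delta$. In table $A$, the exit entry of $L_j$ exceeds the continue entry by

$$D-\Delta-(1-\gamma)\,|b-(j-1)\Delta|\ \ge\ \ell\Delta/2-2/H\ >\ 0,$$

because $\Delta\ge1/(\varepsilon H)$. Table $A$ exits, and its output is $b-j\Delta$. By induction, at $L_J$ we have $f=b-1\le-1$. Also $g\le\max_aA_a=\kappa h_n-1\le-1$. ∎

Put $T_1=T+T_0$ and $T_2=T+\rho T_0$.

**Lemma 6.** *For $t\ge0$:*

*(i) If $[t-T_2-2\ell,\ t-T_1+2\ell]$ is quiet, then $x(t)\ge-5\varepsilon$.*

*(ii) If $[t-T'-2\ell,\ t-T'+2\ell]$ is loud for some $T'\in[T_1,T_2]$, then $x(t)\le-1+5\varepsilon$.*

*Proof.* Let $v^-$ and $v^+$ be the smaller and larger outputs of $L_J$, redefined to be zero before time $\sqrt\zeta$. The redefinition changes the filters at $U_1$ by $o(1)$. With $\mathcal Cy=\min\{F_{T_0/m}y,F_{\rho T_0/m}y\}$, Lemma 2 gives

$$\gamma^{m+1}\mathcal C^mv^--o(1)\le x\le\gamma^{m+1}\mathcal C^mv^++o(1).$$

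By the choice of $m$, the martingale in (F2) exceeds $\ell/2$ in absolute value with probability at most $\varepsilon/2$.

(i) Lemmas 4 and 5 give $v^-\ge-3\varepsilon$ on $[t-\rho T_0-\ell,\ t-T_0+\ell]$. Hence $\mathcal C^mv^-(t)\ge-4\varepsilon$.

(ii) A loud interval contains no negative times. So Lemmas 4 and 5 give $v^+\le-1+\varepsilon$ within distance $\ell$ of $t-(T'-T)$. Bound $\mathcal C^m$ above by a fixed sequence of its filters whose time constants sum to within $\ell/2$ of $T'-T$. This gives $\mathcal C^mv^+(t)\le-(1-\varepsilon)^2$, and (2) finishes the proof. ∎

### B.5 The Oscillation

Call $t_0\ge0$ a *start* if $u^B(t_0)\le-1/2$ and $[t_0-T_2-2\ell,\ t_0-12\ell]$ is quiet. Time zero is a start. We show that each start is followed by another, at least $T_2$ later.

*Recovery.* By Lemma 6(i), $x\ge-5\varepsilon$ on $I=[t_0,\ t_0+T_1-14\ell]$. So at the end of $I$,

$$|u|\le2e^{-(T_0-1)}+5\varepsilon\le\ell.$$

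Almost everywhere $\dot u=c\,(x-u)$, where $c=\rho$ if $u^A<u^B$ and $c=1$ otherwise. Let $\bar t$ be the first time in $I$ with $|u|\le10\varepsilon$, or the end of $I$ if there is none. This bound persists on the part of $I$ after $\bar t$, so that part is quiet.

Before $\bar t$ we have $x-u\ge|u|/2>0$. The derivative of $u^A-u^B$ equals both

$$\eta(x-u^A)-(u^A-u^B)\qquad\text{and}\qquad\eta(x-u^B)-\rho(u^A-u^B).$$

So once $u^A-u^B$ is nonnegative, it stays nonnegative until $\bar t$. Thus $c$ is nonincreasing there. On $[t_0,\bar t]$, the function $G=c|u|$ therefore satisfies

$$G(t')\le e^{-(t'-t)/2}G(t)\ \text{ for }t\le t',\qquad G-5R\varepsilon\le\dot u\le G\ \text{ a.e.}$$

Let $t_1=\inf\{t\ge t_0:G(t)\le\theta\}$. Since $G(\bar t)\le R\ell<\theta$, we have $t_1\le\bar t$. Since $G\ge|u^B|\ge\frac12e^{-(t-t_0)}$, we have $t_1-t_0\ge\log4$. The displayed bounds show that $[t_0,\ t_1-4\ell]$ is loud and that the part of $I$ after $t_1+4\ell$ is quiet.

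*Collapse.* By Lemma 6(ii), $x\le-1+5\varepsilon$ on

$$I'=[t_0+T_1+2\ell,\ \ t_1+T_2-6\ell].$$

This interval has length at least one. It is quiet, because $\dot u\le8R\varepsilon$ on it.

The gap between $I$ and $I'$ has length $16\ell$. On it $|u|\le33R\ell$, so $\dot u\le33R^2\ell<\theta(1-\ell)$. Hence the whole interval $[t_1+4\ell,\ t_1+T_2-6\ell]$ is quiet.

*Restart.* Put $t_0'=t_1+T_2+6\ell$. The quiet interval just found is $[t_0'-T_2-2\ell,\ t_0'-12\ell]$. Moreover,

$$|u^B(t_0')|\ge(1-5\varepsilon)(1-e^{-1})e^{-12\ell}>1/2.$$

So $t_0'$ is a start.

Since $\sum\alpha_i=\infty$, time runs forever. Thus $u^B\le-1/2$ and $u^B\ge-\ell$ each occur at arbitrarily late times. The entry $Q^B(Z_0)$ stays within $6\zeta$ of $u^B$. This proves Theorem 2 for AC-CDQ.

### B.6 Double Q-learning

We reproduce the same outputs without clipping. Build the MDP of B.1 for the discount factor $\Gamma=\gamma^4$. This costs a factor $8$ in $C_R$, since $1-\Gamma\le4(1-\gamma)$.

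To *damp* an action by $\pi$ means to divert it, with probability $1-\pi$, to an absorbing state of value zero. Every action added below is fast and has reward zero unless stated otherwise.

*Computing a minimum.* A one-action state $s$ with entries $(X,Y)$ now outputs $(Y,X)$. Add a state $s'$ with one action leading to $s$. Add a state $s^\circ$ with two actions: one leads to $s'$, and the other leads to $s$ and is damped by $\gamma$.

The entries of $s^\circ$ track $\gamma^2(X,Y)$ and $\gamma^2(Y,X)$. Each table picks its larger entry and reads the smaller one. So both outputs are $\gamma^2\min\{X,Y\}$, with an error of the same order as the tracking errors.

Replace each one-action state by this module, with its original action damped by $\gamma$. Damp the actions of $L_1,\dots,L_J$ by $\gamma^3$.

*Replacing $W_j$ for $j\ge1$.* Let $s$ carry the main action alone, and build $s'$ and $s^\circ$ as above. The new $W_j$ has three actions:

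1. to $s^\circ$;
2. to $s'$, damped by $\gamma$, with reward $-\omega_j$;
3. to the output of $Z_j$, damped by $\gamma^3$, with reward $-2\omega_j$.

Absorb the common discount factor into the notation and write $\omega=\omega_j$. For $t>\omega$, up to $o(\omega)$, the three pairs of entries are

$$(l,l),\qquad (X-\omega,Y-\omega),\qquad (z-2\omega,z-2\omega).$$

Here $l=\min\{X,Y\}$, and we list first the table for which $X\ge z$, as in Lemma 3. There are three cases.

- If $X>Y+2\omega$, the first table takes action 2 and the other takes action 1 or 3.
- If $Y>X+2\omega$, the first table takes action 1 and the other takes action 2.
- If $|X-Y|\le2\omega$, every chosen action has both entries equal to $l+O(\omega)$.

In each case the outputs are $(l,\max\{z,l\})+O(\omega)$, as Lemma 3 requires.

Every module now discounts by $\Gamma$. Initialize each of its states to $\psi$ divided by the factor that separates it from the module's output. Entries stay in $[-2,0]$ by the earlier induction, with $3\omega_j$ in place of $\omega_j$, because $\gamma^{2n+2}\le\varepsilon^{1/4}$. The two targets at $Z_0$ agree up to $O(\zeta)$, so either one defines $x$.

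Lemmas 2–4 therefore hold with $\Gamma$ in place of $\gamma$. In Lemma 5, either the chosen entries agree, or table $A$ exits and reads the smaller entry from table $B$. So its proof does not use the clip. Lemma 6 and B.5 then apply unchanged. ∎

## C. Proof of the Results for Arbitrary Schedules

**Proof of Theorem 3(a).** Lemma 1 and $(\ast)$ give $E\le2\gamma E$, so $E=0$ if $\gamma<1/2$.

The floored outputs are at least $\max_a\min\{A_a,B_a\}\ge V^*-E-o(1)$. So for the floored rule $E\le\gamma E$, and again $E=0$.

For $K=1$ we have $f=\min\{\max A,\max B\}$, which already equals the floored rule. ∎

**Proof of Theorem 3(b).** Take states $x_i,y_i$ for $i\in\mathbb Z_3$, and call $\{x_i,y_i\}$ layer $i$. At $x_i$, action 1 leads to $x_{i-1}$ with reward $0$, and action 2 leads to $y_{i-1}$ with reward $-1$. Define $y_i$ symmetrically. Then $Q^*=(0,-1)$ at every state.

Each statement below includes its mirror image, obtained by exchanging $x$ with $y$ and $A$ with $B$.

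Since $\gamma>1/2$, we can choose $E\in(1,2)$ with $\gamma(1+E)>E$. Put $\varepsilon=(E-1)/2$. We maintain the invariant

$$Q^A,Q^B\le Q^*,\qquad Q^A(x_i,2)\ge-1-\varepsilon,\qquad Q^B(x_i,2)\le-1-E.$$

Call layer $i$ *high* if all its action-1 entries are at least $-\varepsilon$. Then all its outputs are at least $-\varepsilon$. Call it *low* if $Q^A(x_i,1)\le-E$. Then table $A$ chooses action 2, so $f(x_i)\le-1-E$.

Either condition can be copied forward while preserving the invariant.

- If layer $i-1$ is high, update the action-1 entries of layer $i$ and $Q^A(x_i,2)$. Their targets are at least $-\gamma\varepsilon$ and $-1-\gamma\varepsilon$, respectively. After enough updates, layer $i$ is high.
- If layer $i-1$ is low, update $Q^A(x_i,1)$ and $Q^B(x_i,2)$. Their targets are strictly below $-E$ and $-1-E$, respectively. After enough updates, layer $i$ is low.

Use $\alpha_t=1/t$. In each copy, give every listed entry a total step size of at least one.

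Start with layer 0 high and layer 1 low. Copy layer 1 to layer 2, then layer 0 to layer 1, and repeat with all indices shifted by one. Every entry receives an infinite total step size, and every layer is high and low infinitely often. So the tables do not converge. ∎
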